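# TPS: Tolerance-Proportional Smoothing and the Best Noise for Semantic Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier against a semantic transformation by voting over random transformation parameters. For Gaussian blur, the standard noise is exponential. The theoretical case for this choice assumes that all distributions of equal variance yield the same confidence. We ask which noise is best when the confidence is instead derived from the base classifier.

Fix a slack $\lambda\ge1$. We require that, for every $r\le R$, a count of $n$ votes certifies radius $r$ whenever the base classifier is correct up to transformation strength $1+\lambda r$. We determine the largest possible $R$ over all smoothing distributions. For blur with $\lambda=1$, it is asymptotic to $\log_2n$, and exponential noise is optimal. For every $\lambda>1$, it is asymptotic to
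$$\frac1e\sqrt{\frac{2\log n}{\lambda\log\lambda}}\;\exp\sqrt{2\log\lambda\,\log n}.$$
Exponential noise with a random rate approaches this value, while every log-concave noise stays below $\log_2n+O(1)$.

For $m$ additive Euclidean parameters, the optimum satisfies $\log(1+R)=\Theta(\sqrt{\log n/m})$ uniformly in $m$. Gaussian noise is therefore optimal up to a constant factor exactly when $m=\Omega(\log n)$. For the composition of brightness and contrast, no noise achieves more than logarithmic growth.

## 1 Introduction

Blurring an image or changing its brightness can change a model's prediction without changing the content. The TSS framework of Li et al. [12] certifies robustness to such attacks by smoothing over the transformation parameter. The choice of smoothing distribution matters, and Li et al. find that exponential noise is the best of their candidates for Gaussian blur. Later work keeps this choice [10].

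Their theoretical comparison fixes the variance of the noise and assumes that the confidence $p_A$ of the smoothed classifier is then fixed as well. This assumption hides a trade-off. A heavier tail gives a larger radius at a given $p_A$. It also produces more images that the base classifier cannot recognize, which lowers $p_A$.

Changing the scale does not resolve the trade-off, because inputs differ in how much blur they tolerate. Wide noise misclassifies the fragile inputs. Narrow noise cannot certify a large radius for the sturdy ones from finitely many samples.

*Over how wide a range of tolerances can one smoothing distribution certify a fixed fraction of what the base classifier tolerates, and which distribution does so?*

We call this requirement **t**olerance-**p**roportional **s**moothing (TPS). The distributions used for blur in [10, 12] meet it over a range of $O(\log n)$. We show that the optimum exceeds every power of $\log n$ once any fixed fraction of the radius, however small, may be given up. Our contributions are as follows.

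1. We bound the optimal range from both sides in terms of the volume growth of the parameter space (Theorem 1).
2. For blur, we construct a mixture of exponentials whose certificate is exactly proportional at every tolerance. We also prove a non-asymptotic limit for all distributions, which for $\lambda=2$ is given by the binary partition function (Theorems 2 and 3).
3. For additive transformations, we find the optimal range up to a constant factor. The constant is sharp for one parameter, and for any number of parameters if $\lambda\ge2.45$ (Theorem 4).
4. We identify where no such gain exists: brightness composed with contrast, and high-dimensional perturbations (Corollary 1 and Theorem 5).
5. We bound what is gained by certifying from a fixed number of transformed copies of the input (Theorem 6).

## 2 Background

**Transformation-Specific Smoothing.** A transformation $\phi:\mathcal X\times\mathcal Z\to\mathcal X$ is *resolvable* [12] if two applications merge into one:
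$$\phi(\phi(x,\alpha),z)=\phi(x,\alpha z).$$
Here $\alpha z$ denotes the merged parameter. Given a base classifier $h$ and a distribution $\mu$ on $\mathcal Z$, the smoothed classifier returns the most likely value of $h(\phi(x,\varepsilon))$ for $\varepsilon\sim\mu$. We allow $h$ to be randomized, which covers soft class probabilities.

**Certification from Votes.** The pipeline TSS-R evaluates $h$ on $n$ independent samples and counts the wrong votes. Following Cohen et al. [4], it turns this count into a Clopper–Pearson bound and applies the Neyman–Pearson lemma. We use the usual form in which the runner-up probability is bounded by $1-p_A$. The pipeline TSS-DR repeats such a check at several transformed copies of the input, which we call *anchors*.

## 3 Threat Model & TPS Overview

Logarithms are natural unless a base is shown. The parameter space has a length $|\cdot|$ and a volume. We write
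$$B_t=\{z\in\mathcal Z:|z|\le t\},\qquad V(t)=\operatorname{vol}(B_t),\qquad G(t)=\mu(|z|>t),$$
and normalize the volume so that $V(1)=1$.

### 3.1 Threat Model and Certification Goal

*Transformations.* We consider two families.

- **Additive transformations.** Here $\mathcal Z\subseteq\mathbb R^m$ is a closed convex cone with nonempty interior, $\alpha z=\alpha+z$, the length is any norm, and the volume is Lebesgue measure. Thus $V(t)=t^m$. Gaussian blur has $\mathcal Z=[0,\infty)$, brightness has $\mathcal Z=\mathbb R$, and their composition has $\mathcal Z=[0,\infty)\times\mathbb R$.
- **Brightness and contrast.** Here $\phi(x,(u,b))=e^u(x+b)$, so $(u,b)(u',b')=(u+u',\,b+e^{-u}b')$. The maps $z\mapsto\alpha z$ preserve the metric $du^2+e^{2u}db^2$, which makes $\mathcal Z$ a hyperbolic plane. Length is distance from $(0,0)$ and volume is area. Thus $V(t)=(\cosh t-1)/(\cosh1-1)$.

In both families, $z\mapsto\alpha z$ is injective and preserves volume. Moreover,
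$$|\alpha|-|z|\le|\alpha z|\le|\alpha|+|z|,\qquad \operatorname{vol}\{\alpha:z\in\alpha B_1\}\le1. \tag{1}$$

*Threat model.* Fix an input $x$ with label $y$. Its *error profile* is
$$\ell(z)=\mathbb P\big(h(\phi(x,z))\ne y\big).$$
An attack $\alpha$ *succeeds* if $\int\ell(\alpha z)\,d\mu(z)\ge1/2$. If it does not succeed, the smoothed classifier returns $y$ on $\phi(x,\alpha)$. For two classes the converse holds, with ties awarded to the attacker.

The base classifier is a black box, so every Borel profile $\ell:\mathcal Z\to[0,1]$ is allowed. All of these profiles occur when $z\mapsto\phi(x,z)$ is injective. A profile has *tolerance* $T$ if it vanishes on $B_T$.

*Certification goal.* Fix a failure probability $\beta\in(0,1/2)$. A *certifier* sees the count $X\sim\operatorname{Bin}(n,\int\ell\,d\mu)$ and accepts or rejects each radius $r$, possibly at random. It is *sound* if it accepts $r$ with probability at most $\beta$ whenever some attack in $B_r$ succeeds.

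**Definition 1 (Range).** Fix $\lambda\ge1$. A distribution $\mu$ *reaches $R$ with $n$ votes* if it has a sound certifier with the following property. For every $r\in[0,R]$ and every profile of tolerance $1+\lambda r$, the radius $r$ is accepted with probability at least $1-\beta$. The *optimal range* $R^*(n)$ is the supremum of such $R$ over all $\mu$.

The unit $1$ is the smallest tolerance at which smoothing must preserve the label. The slack $\lambda$ is an approximation ratio. For example, consider blur with the profile $\mathbf 1_{(T,\infty)}$. Under any noise of median $1$, every attack larger than $T-1$ succeeds, and Definition 1 asks for the radius $(T-1)/\lambda$.

### 3.2 Overview

Two requirements compete.

- **(C1)** To certify radius $r$, the noise needs more mass near each attack of size $r$ than it has in total beyond $1+\lambda r$. This forces the tail to decay.
- **(C2)** The mass near each attack of size $R$ must be at least of order $1/n$, or the votes will miss it.

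Section 4 makes these requirements precise. Section 5 solves them for specific transformations, and Section 6 treats several anchors. Proofs are in the appendices.

## 4 TPS: General Bounds on the Range

**Definition 2 (Flip cost).** The *flip cost* of $\mu$ at radius $r$ is
$$W(r)=\inf\Big\{\int\ell\,d\mu:\ \text{some attack in }B_r\text{ succeeds against }\ell\Big\}.$$
For $\delta>0$, we call $\mu$ *$(\delta,R)$-feasible* if
$$W(r)\ge\max\{G(1+\lambda r),\,\delta\}\qquad\text{for all }r\in[0,R]. \tag{2}$$

The function $W$ is nonincreasing, and $W(0)=1/2$. In this notation, TSS-R accepts $r$ when its upper confidence bound on $\int\ell\,d\mu$ is below $W(r)$.

Put $\delta_n=1-(\beta/(1-\beta))^{1/n}$, which is $\Theta(1/n)$. Feasibility is necessary for every certifier, and a little slack makes it sufficient for TSS-R.

**Lemma 1.** *(a) If $\mu$ reaches $R$ with $n$ votes, then it is $(\delta_n,R)$-feasible.*

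*(b) Let $\kappa\in(0,1)$. Suppose that $G(1+\lambda r)\le(1-\kappa)W(r)$ on $[0,R]$ and that $nW(R)>4/(\kappa^2\beta)$. Then $\mu$ reaches $R$ with $n$ votes using the TSS-R certifier.*

**Theorem 1.** *Let $\lambda>1$.*

*(a) Let $0<\rho_0\le1/\lambda$ and $\rho_j=\lambda^j\rho_0$. There is a mixture of uniform distributions on the balls $B_{\rho_j}$ that, for every $J\ge0$, reaches $\rho_J-\rho_0$ whenever*
$$n\ge\frac5\beta\prod_{j=0}^J\frac{16\,V(\rho_j)}{V(\rho_0)}.$$

*(b) If some distribution reaches $R$ with $n$ votes, then for every $J\ge1$,*
$$\operatorname{vol}^{\otimes J}\big\{(\alpha_1,\dots,\alpha_J)\in B_R^J:\ |\alpha_{i+1}|>\lambda|\alpha_i|+2\ \text{ for all }i<J\big\}\le\frac1{\delta_n}.$$

Informally, both parts say that range $R$ costs about $V(R)V(R/\lambda)V(R/\lambda^2)\cdots$ votes. Part (b) assumes nothing about the symmetry, smoothness or moments of the noise.

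## 5 Optimal Noise for Resolvable Transformations

### 5.1 Specific Transformations

#### 5.1.1 Gaussian Blur

Take $\mathcal Z=[0,\infty)$ and a noise of median $1$. The attack $r$ succeeds if the base classifier errs on $[r,r+1]$. Requirement (C1) is tight for this profile when
$$G(r)=G(r+1)+G(1+\lambda r). \tag{3}$$
For $\lambda=1$, the exponential tail $G(t)=2^{-t}$ solves (3). For $\lambda>1$, a mixture of exponentials does.

**Theorem 2.** *Let $\lambda>1$ and $s_j=\lambda^j\log2$ for $j\in\mathbb Z$. Define positive weights by*
$$\frac{a_j}{a_{j-1}}=\frac{e^{-s_{j-1}}}{1-e^{-s_j}},\qquad\sum_{j\in\mathbb Z}a_j=1.$$
*Let $\mu_\lambda$ be the distribution with tail $G(t)=\sum_ja_je^{-s_jt}$. Then $\mu_\lambda$ has median $1$, satisfies (3), and has*
$$W(r)=G(1+\lambda r)\qquad\text{for all }r\ge0.$$

Given the exact confidence, $\mu_\lambda$ therefore certifies every radius below $(T-1)/\lambda$ at every tolerance $T>1$.

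Equation (3) also limits every other distribution. Grow a binary tree from a root labeled $0$. A node labeled $r<R$ has children labeled $r+1$ and $1+\lambda r$, and a node labeled $r\ge R$ is a leaf. Let $N_\lambda(R)$ be the number of leaves.

**Theorem 3.** *Let $\lambda\ge1$, and let $\mu$ be $(\delta,R)$-feasible on $[0,\infty)$. Then:*

*(a) $\delta\,N_\lambda(R)\le1$.*

*(b) If $\lambda>1$ and $R\ge1$, then $\mu_\lambda$ is $(\delta,(R-1)/\lambda)$-feasible.*

*(c) If $\mu$ has a log-concave density, then $R\le\log_2(1/\delta)$.*

*Moreover, $N_1(R)=2^{\lceil R\rceil}$, and $N_2(R)$ is the number of partitions of $2\lceil R\rceil$ into powers of two.*

For $\lambda=1$, part (a) gives $R^*(n)\le\log_2n+O(1)$. An exponential of rate $s$ has $W(r)=e^{-sr}/2$. For any $s>\log2$, it reaches $(\log n)/s-O(1)$ by Lemma 1(b). Hence $R^*(n)\sim\log_2n$, and the choice made in [12] is optimal among all distributions when no fraction of the radius may be lost.

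For $\lambda>1$, part (b) shows that the single distribution $\mu_\lambda$ is within about a factor $\lambda$ of the best feasible range, simultaneously for every $\delta$.

#### 5.1.2 Additive Transformations

We now state the main result. Put $\Lambda=\lambda^m$ and
$$F(n)=\frac1e\sqrt{\frac{2\log n}{\Lambda\log\Lambda}}\;\exp\sqrt{2\log\Lambda\,\log n},\qquad c_*=\min\Big\{1,\ \frac{m(\lambda-1)\log2}{m-1}\Big\},$$
with $c_*=1$ when $m=1$.

**Theorem 4.** *Fix an additive transformation with $m$ parameters and a slack $\lambda>1$. As $n\to\infty$,*
$$(c_*-o(1))\,F(n)\le R^*(n)^m\le(1+o(1))\,F(n).$$
*In particular, $R^*(n)\sim F(n)^{1/m}$ if $m=1$ or $\lambda\ge1+1/\log2$. For each $0<c<c_*$, a single distribution reaches $(cF(n))^{1/m}$ for all large $n$ using the TSS-R certifier.*

The distribution is easy to sample. Draw a rate $S$, and then draw $\varepsilon$ with density $Se^{-S|z|^m}$. Most of the time $S$ is a fixed constant. With a small probability it is log-normal, and $\log S$ has variance $\log\Lambda$. For blur, this amounts to occasionally randomizing the rate of the exponential noise.

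For $m=1$, the answer is the same on $[0,\infty)$ and on $\mathbb R$. Knowing the sign of the attack, as one does for blur, does not change the optimal range asymptotically.

#### 5.1.3 Brightness and Contrast

The gain in Theorem 4 depends on polynomial volume growth. Brightness and contrast are each additive, but their composition has exponential volume growth.

**Corollary 1.** *For brightness and contrast with the hyperbolic length, and any fixed $\lambda>1$,*
$$R^*(n)=(1-1/\lambda)\log n+O(\log\log n).$$

### 5.2 Dependence on the Dimension

Theorem 4 keeps $m$ fixed. The next result covers semantic parameters and pixel-level $\ell_2$ perturbations together.

**Theorem 5.** *Let $\mathcal Z=\mathbb R^m$ with the Euclidean norm, and let $\lambda>1$. There are $c,C,n_0>0$, depending only on $\lambda$ and $\beta$, such that for all $m\ge1$ and $n\ge n_0$,*
$$c\sqrt{\frac{\log n}m}\le\log\big(1+R^*(n)\big)\le C\sqrt{\frac{\log n}m}.$$
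*The best range among the distributions $\mathcal N(0,\sigma^2I)$ is $\Theta(\sqrt{\log n/m})$, also uniformly in $m$.*

Thus Gaussian noise is within a constant factor of optimal exactly when $\log n=O(m)$. This holds for pixel-level perturbations. A semantic attack with a few parameters lies on the other side of the threshold as the number of votes grows.

## 6 Certification from Several Anchors

We return to blur and allow votes at several points, as TSS-DR does. For each radius $r$, a *$k$-anchor certifier* fixes anchors $\alpha_1,\dots,\alpha_k\ge0$ and draws $n$ votes at each $\phi(x,\alpha_i)$. Its rule may combine the votes in any monotone way, meaning that correcting a wrong vote never lowers the probability of acceptance. Define soundness as before, and let $R_k^*(n)$ be the resulting optimal range.

**Theorem 6.** *For Gaussian blur, fixed $k\ge1$ and fixed $\lambda>1$,*
$$\sqrt{2\log(k\lambda-k+1)}-o(1)\le\frac{\log R_k^*(n)}{\sqrt{\log n}}\le\sqrt{2\log(k\lambda)}+o(1).$$

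So $k$ anchors act roughly like multiplying the slack by $k$. For every fixed $k$, the number of votes remains superpolynomial in the range.

The restriction on $k$ is necessary. Uniform noise on $[0,1]$ has $W(1/4)=1/4$. Place anchors $1/4$ apart on $[0,r]$, draw $O(\log(1/\beta))$ votes at each, and accept if all votes are correct. This is sound and uses $O(1+r)$ votes for fixed $\beta$. Theorems 4 and 6 therefore also separate the single-count pipeline from the many-anchor pipeline, whatever noise the former uses.

## 7 Numerical Comparison

We evaluate the formulas for blur at the settings $n=10^5$ and $\beta=10^{-3}$ of [12]. With no wrong votes, the Clopper–Pearson bound is $\delta=1-\beta^{1/n}\approx1/14477$. The table gives the largest $R$ satisfying (2) for $\lambda=2$. Each named distribution has median $1$.

| Smoothing distribution | Largest feasible $R$ |
|---|---|
| Uniform | $\approx1.0$ |
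| Folded Gaussian | $\approx4.9$ |
| Exponential | $\approx12.8$ |
| Mixture $\mu_2$ of Theorem 2 | $\approx39$ |
| Any distribution | $\le55$ |

The last row uses $N_2(55)=14442$ and $N_2(56)=15596$.

The longer range has a cost. On the profile $\mathbf 1_{(T,\infty)}$, the exponential certifies $T-1$ until it saturates, whereas $\mu_2$ certifies $(T-1)/2$. These figures ignore sampling fluctuations, and we have not run experiments on trained networks.

## 8 Related Work

*Smoothing for Semantic Transformations.* The closest work is TSS [12], which introduced resolvable transformations and exponential smoothing for blur. Later papers treat multiplicative parameters [16], non-resolvable transformations [7] and general compositions [10]. They derive certificates for chosen distributions. To our knowledge, the optimization in Definition 1 has not been studied.

*Choice of Noise.* Yang et al. [18] derive radii for many distributions, including log-convex and power-law ones. They also optimize the shape of the level sets when their volumes are given. Our results concern the complementary question of how fast the tail should decay. The impossibility results in [2, 18] concern the dependence on dimension.

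The cap that finite sampling puts on the radius appears in [4], and the shrinking of decision regions under wide noise appears in [15]. Súkeník et al. [17] study input-dependent noise as a remedy for both. Certifiers that query additional distributions [5, 13] use more than one vote count and fall outside Definition 1.

*Techniques.* Theorem 1(b) iterates a packing argument of the kind used in differential privacy [8], and the noise in Theorem 1(a) resembles the staircase mechanism [6]. Theorem 3(a) is analogous to Kraft's inequality. The growth of binary partitions, and its link to equations with a rescaled argument, is due to Mahler [14] and de Bruijn [3]; see also Kato and McLeod [9]. Series of exponentials with geometric rates are a classical tool for such equations. The differential identity for the log-normal transform in Appendix C is also classical; see Leipnik [11].

## 9 Conclusion

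We compared smoothing distributions by what they certify from the tolerance of the base classifier. Exponential noise is optimal for blur if no fraction of the radius may be lost. With any fixed slack, the optimal range grows as $\exp\Theta(\sqrt{\log n})$, and randomizing the exponential rate attains it up to a factor arbitrarily close to one. Two constants remain open: the one in Theorem 4 when $c_*<1$, and the one in Theorem 6 when $k\ge2$.

---

**Appendix A** proves the general bounds. **Appendix B** treats blur, and **Appendix C** proves Theorem 4. **Appendix D** proves Corollary 1 and Theorem 5. **Appendix E** treats several anchors.

## A Proofs for the General Bounds

We use the Neyman–Pearson lemma in the following form.

**(NP)** Let $\nu$ be a probability measure and $g\ge0$. Suppose that, for some $c\ge0$, we have $g\le c$ on a set $E$ and $g\ge c$ off $E$. If $0\le b\le1$ and $\int b\,d\nu\ge\nu(E)$, then $\int bg\,d\nu\ge\int_Eg\,d\nu$.

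This follows by integrating $(b-\mathbf 1_E)(g-c)\ge0$.

### A.1 Proof of Lemma 1

(a) Fix $r\le R$ and a profile $\ell$ against which some attack in $B_r$ succeeds. Put $w=\int\ell\,d\mu$.

Suppose that $w\le G(1+\lambda r)$. Then a suitable multiple of $\mathbf 1\{|z|>1+\lambda r\}$ is a profile with the same integral $w$, and it has tolerance $1+\lambda r$. The count $X$ has the same law under both profiles. The probability of accepting $r$ must then be both at most $\beta$ and at least $1-\beta$, which is impossible. Hence $w>G(1+\lambda r)$.

The zero profile forces acceptance with probability at least $1-\beta$ when $X=0$. Soundness for $\ell$ then gives $(1-w)^n(1-\beta)\le\beta$, so $w\ge\delta_n$. Taking the infimum over $\ell$ proves (2).

(b) The Clopper–Pearson bound is
$$\bar q(X)=\sup\{q':\mathbb P(\operatorname{Bin}(n,q')\le X)\ge\beta\}.$$
It falls below the true value $q=\int\ell\,d\mu$ with probability at most $\beta$. Accepting $r$ when $\bar q(X)<W(r)$ is therefore sound.

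Now let $\ell$ have tolerance $1+\lambda r$ with $r\le R$. Put $w=W(r)$ and $t=(1-\kappa/2)nw$. Then $q\le(1-\kappa)w$. Chebyshev's inequality bounds each of
$$\mathbb P(\operatorname{Bin}(n,q)>t),\qquad \mathbb P(\operatorname{Bin}(n,w)\le t)$$
by $4/(\kappa^2nw)<\beta$. By the second bound, $X\le t$ implies $\bar q(X)<w$. By the first, $X\le t$ has probability at least $1-\beta$. ∎

### A.2 Proof of Theorem 1

(a) Let $\mu=\sum_{j\ge0}p_j\operatorname{Unif}(B_{\rho_j})$, where
$$p_{j+1}=p_j\,\frac{V(\rho_0)}{16\,V(\rho_j)},\qquad\sum_jp_j=1.$$
Since $p_{j+1}\le p_j/16$, we have $p_0\ge15/16$ and $\sum_{i>j}p_i\le2p_{j+1}$.

Given $r\ge0$, let $j$ be the least index with $\rho_j\ge r+\rho_0$. Then $\rho_j\le\lambda(r+\rho_0)\le1+\lambda r$, so $G(1+\lambda r)\le2p_{j+1}$.

Suppose that $\alpha\in B_r$ succeeds against $\ell$. The components other than the first have total weight at most $1/16$, so
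$$\int_{B_{\rho_0}}\ell(\alpha z)\,dz\ge\frac{V(\rho_0)}4.$$
By (1), $\alpha B_{\rho_0}\subseteq B_{\rho_j}$. Since $z\mapsto\alpha z$ preserves volume, the $j$th component alone gives
$$\int\ell\,d\mu\ge\frac{p_jV(\rho_0)}{4V(\rho_j)}=4p_{j+1}.$$
Thus $W(r)\ge4p_{j+1}\ge2G(1+\lambda r)$. At $R=\rho_J-\rho_0$, the hypothesis on $n$ gives $nW(R)\ge20p_0/\beta>16/\beta$. Lemma 1(b) applies with $\kappa=1/2$.

(b) Put $\hat G=\max\{G,\delta_n\}$. By Lemma 1(a) at $r=0$, we have $\mu(B_1)\ge1/2$. So the attack $\alpha$ succeeds against the indicator of $\alpha B_1$, and (2) gives
$$\mu(\alpha B_1)\ge\hat G(1+\lambda|\alpha|)\qquad(\alpha\in B_R).$$
Integrate this over $t+1<|\alpha|\le R$. By (1), these sets $\alpha B_1$ lie in $\{|z|>t\}$, and each point is covered by a set of $\alpha$ of volume at most $1$. Fubini's theorem gives, for every real $t$,
$$G(t)\ge\int_{t+1<|\alpha|\le R}\hat G(1+\lambda|\alpha|)\,d\alpha.$$
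Start from $G(-2)=1$ and apply this inequality $J$ times. Use $\hat G\ge G$ between applications and $\hat G\ge\delta_n$ at the end. ∎

## B Proofs for Gaussian Blur

### B.1 Proof of Theorem 2

The ratio $a_j/a_{j-1}$ tends to $0$ as $j\to\infty$ and to $\infty$ as $j\to-\infty$. Hence the weights can be normalized, and $\sum_ja_js_j<\infty$. By their definition,
$$G(r)-G(r+1)=\sum_ja_j(1-e^{-s_j})e^{-s_jr}=\sum_ja_{j-1}e^{-s_{j-1}(1+\lambda r)}=G(1+\lambda r).$$
This is (3). At $r=0$ it gives $G(1)=1/2$.

The density $f(t)=\sum_ja_js_je^{-s_jt}$ is log-convex by Hölder's inequality. Therefore $g(z)=f(\alpha+z)/f(z)$ is nondecreasing in $z$.

Suppose that $\alpha$ succeeds against $\ell$. Apply (NP) with $\nu=\mu_\lambda$, $b(z)=\ell(\alpha+z)$ and $E=[0,1]$. This gives
$$\int\ell\,d\mu_\lambda\ge\int_0^\infty b(z)f(\alpha+z)\,dz\ge\int_0^1f(\alpha+z)\,dz=G(1+\lambda\alpha).$$
The profile $\mathbf 1_{[\alpha,\alpha+1]}$ attains equality. Minimizing over $\alpha\le r$ gives $W(r)=G(1+\lambda r)$. ∎

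### B.2 Proof of Theorem 3

(a) Put $\hat G=\max\{G,\delta\}$. Feasibility at $r=0$ gives $\delta\le1/2$ and $G(1)\le1/2$. Hence $\mu$ has a median $d\le1$.

Let $0\le r<r'\le R$. The attack $r'$ succeeds against the indicators of both $[r',r'+d]$ and $[r'+d,\infty)$.

For the first indicator, (2) gives $\mu[r',r'+d]\ge\hat G(1+\lambda r')$. Letting $r'\downarrow r$, we get
$$G(r)-G(r+d)\ge\hat G(1+\lambda r).$$
For the second, (2) gives $G(r+d)\ge\delta$, and hence $G(r+d)\ge\hat G(r+1)$. Adding these inequalities yields
$$\hat G(r)\ge\hat G(r+1)+\hat G(1+\lambda r)\qquad(0\le r<R).$$
Summing down the tree gives $1\ge\hat G(0)\ge\delta N_\lambda(R)$.

(b) Let $G_\lambda$ be the tail of $\mu_\lambda$. By (3), its values at the leaves sum to $G_\lambda(0)=1$. Every leaf has label at least $R$, so $G_\lambda(R)\ge1/N_\lambda(R)\ge\delta$. By Theorem 2, $G_\lambda(R)$ is the flip cost of $\mu_\lambda$ at radius $(R-1)/\lambda$, and feasibility follows.

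(c) A log-concave density has a log-concave tail. From $G(0)=1$ and $G(1)\le1/2$ we get $G(t)\le2^{-t}$ for $t\ge1$. If $R\ge1$, then $\delta\le W(R)\le G(R)\le2^{-R}$. If $R<1$, the claim follows from $\delta\le1/2$.

It remains to count the leaves. For $\lambda=1$, the tree is complete of depth $\lceil R\rceil$.

For $\lambda=2$, all labels are integers, so $N_2(R)=N_2(\lceil R\rceil)$. The number $N_2(j)$ is one plus the number of nodes with label below $j$ in the infinite tree. Each node labeled $j-1$ arises uniquely by a run of $+1$ steps. The run starts either at the root or at the second child of a node with label below $\lfloor j/2\rfloor$. Hence
$$N_2(j)=N_2(j-1)+N_2(\lfloor j/2\rfloor),\qquad N_2(0)=1.$$
Partitions of $2j$ into powers of two satisfy the same recurrence, according to whether they contain a part equal to $1$. ∎

## C Proof of Theorem 4

Put $L=\log\Lambda$ and $A=\sqrt{2L\log n}$. Then
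$$F(n)=\frac AL\,e^{A-1-L/2}.$$

### C.1 Upper Bound

Suppose that $R$ is reached with $n$ votes, and fix $\eta\in(0,1)$. In Theorem 1(b), substitute
$$v_i=\Big(|\alpha_i|+\frac2{\lambda-1}\Big)^m.$$
The chain condition becomes $v_{i+1}>\Lambda v_i$. The image of the volume under $\alpha_i\mapsto v_i$ has a density that tends to $1$ at infinity. Choose $v_0$ so that this density is at least $1-\eta$ beyond $v_0$. Note also that $v_J\le R^m$ implies $|\alpha_i|\le R$ for all $i$.

Put $u_1=v_1-v_0$ and $u_i=v_i-\Lambda v_{i-1}$ for $i\ge2$. This change of variables has Jacobian $1$. It maps the chains with $v_1>v_0$ and $v_J\le R^m$ onto the simplex
$$u_i>0,\qquad\sum_{i=1}^J\Lambda^{J-i}u_i\le R^m-\Lambda^{J-1}v_0.$$
Theorem 1(b) therefore gives
$$(1-\eta)^J\,\frac{(R^m-\Lambda^{J-1}v_0)_+^J}{J!\,\Lambda^{J(J-1)/2}}\le\frac1{\delta_n},$$
so that
$$R^m\le\Lambda^{J-1}v_0+\frac{(J!)^{1/J}}{1-\eta}\exp\Big(\frac{\log(1/\delta_n)}J+\frac{L(J-1)}2\Big).$$

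Take $J=\lfloor A/L\rfloor$. The first term is $O(e^A)=o(F(n))$. Since $\log(1/\delta_n)=A^2/(2L)+O(1)$, the exponent in the second term is $A-L/2+o(1)$. By Stirling's formula, $(J!)^{1/J}\sim A/(eL)$. Thus $R^m\le(1+o(1))F(n)/(1-\eta)$, and we let $\eta\to0$.

### C.2 Lower Bound

*Step 1: the noise.* Put
$$s_*=\max\Big\{\log2,\ \frac{m-1}{m(\lambda-1)}\Big\},$$
so that $c_*=(\log2)/s_*$. Fix $\theta>1/c_*$. Choose $s>s_*$ close to $s_*$, and then $\eta\in(0,1/4)$ small, so that
$$\omega:=(\tfrac12-\eta)e^s>1,\qquad w:=-\tfrac1s\log(\tfrac12+2\eta)>\frac1\theta.$$
We also have $\chi:=sm(\lambda-1)-(m-1)>0$.

Let $Y\sim\mathcal N(-L/2,L)$ and $H(v)=\mathbb E\exp(-ve^Y)$. Weighting the law of $Y$ by $e^Y$ shifts it by $L$. Consequently,
$$-H'(v)=H(\Lambda v).$$

The map $z\mapsto|z|^m$ sends the volume to Lebesgue measure on $[0,\infty)$. We can therefore define two distributions on $\mathcal Z$, with tails $G_i(t)$ and densities $\psi_i(|z|)$, by
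$$G_0(t)=e^{-st^m},\quad\psi_0(t)=sG_0(t),\qquad G_1(t)=H(\theta t^m),\quad\psi_1(t)=\theta G_1(\lambda t).$$
Let $\mu$ be their mixture with weights $1-\gamma$ and $\gamma$. The weight $\gamma\in(0,\eta]$ is chosen in Step 3.

*Step 2: two bounds on the flip cost.* Suppose that $\alpha\in B_r$ succeeds against $\ell$, and put $b(z)=\ell(\alpha+z)$. Then
$$(1-\gamma)\int b(z)\psi_0(|z|)\,dz\ge\tfrac12-\eta. \tag{4}$$
Both $\psi_0$ and $\psi_1$ are decreasing, so
$$\int\ell\,d\mu\ge\int b(z)\big[(1-\gamma)\psi_0(|z|+r)+\gamma\psi_1(|z|+r)\big]\,dz. \tag{5}$$

For the first bound, consider the function $(1-\gamma)b/\omega$. It takes values in $[0,1]$, and by (4) its $\psi_0$-integral is at least $e^{-s}=G_0(1)$. The ratio $\psi_0(t+r)/\psi_0(t)$ is nonincreasing in $t$. Applying (NP) with $E=\{|z|>1\}$ to the first term of (5) gives
$$W(r)\ge\omega\int_1^\infty\psi_0(t+r)\,mt^{m-1}\,dt\ge\omega(1+r)^{1-m}G_0(1+r).$$
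The last step uses $t\ge(t+r)/(1+r)$ for $t\ge1$. Since $(1+\lambda r)^m-(1+r)^m\ge m(\lambda-1)r$ and $1+r\le e^r$, we obtain
$$W(r)\ge\omega e^{\chi r}G_0(1+\lambda r). \tag{6}$$

For the second bound, choose $D$ with $G_0(D)=\eta$. By (4),
$$\int_{B_D}b(z)\psi_0(|z|)\,dz\ge\tfrac12-2\eta=1-e^{-sw}.$$
Among $[0,1]$-valued functions with integral $v$, the indicator of a centered ball has the largest $\psi_0$-integral, namely $1-e^{-sv}$. Hence $\int_{B_D}b\ge w$. The second term of (5) now gives
$$W(r)\ge\gamma w\,\psi_1(r+D)=\gamma\,w\theta\,G_1(\lambda r+\lambda D). \tag{7}$$

*Step 3: uniform slack.* The function $H$ is log-convex with $H(0)=1$, so
$$-\frac{H'(v)}{H(v)}\le-\frac{\log H(v)}v.$$
Also $H(v)\ge e^{-1}\mathbb P(Y\le-\log v)$, so $-\log H(v)=O(\log^2v)$. It follows that $-G_1'(t)/G_1(t)=O(t^{-1}\log^2t)$. In particular,
$$\frac{G_1(\lambda r+\lambda D)}{G_1(1+\lambda r)}\to1\qquad(r\to\infty).$$

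Recall that $w\theta>1$ and $\chi>0$. By (6) and (7), there are $\kappa_1>0$ and $r_1$, both independent of $\gamma$, such that for $r\ge r_1$,
$$\gamma G_1(1+\lambda r)\le(1-2\kappa_1)W(r),\qquad G_0(1+\lambda r)\le\kappa_1W(r).$$
For $r\le r_1$, inequality (6) gives $W(r)\ge G_0(1+\lambda r_1)$, and so
$$G(1+\lambda r)\le G_0(1+\lambda r)+\gamma\le\Big(\frac1\omega+\frac\gamma{G_0(1+\lambda r_1)}\Big)W(r).$$
Choose $\gamma$ small enough that the last factor is below $1$. Then there is $\kappa>0$ with $G(1+\lambda r)\le(1-\kappa)W(r)$ for all $r\ge0$. The distribution $\mu$ is now fixed and does not depend on $n$.

*Step 4: the range.* Fix $\zeta\in(0,1)$. For large $n$, put $v=(1-\zeta)F(n)$ and define $R$ by $\theta(R+D)^m=v$. By (7), $W(R)\ge\gamma H(\Lambda v)$.

On the event $Y+L\le-(A-1-L/2)$, we have $\Lambda ve^Y\le(1-\zeta)A/L$. Writing $\Phi$ for the standard normal distribution function, this event has probability
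$$\Phi\Big(-\frac{A-1}{\sqrt L}\Big)=\Omega\Big(\frac{e^{A/L}}{An}\Big).$$
Consequently $nW(R)=\Omega(e^{\zeta A/L}/A)\to\infty$. By Lemma 1(b), $\mu$ reaches $R$ for all large $n$. Finally, $R^m\sim(1-\zeta)F(n)/\theta$, and $(1-\zeta)/\theta$ can be taken arbitrarily close to $c_*$. ∎

## D Proofs for Other Parameter Spaces

### D.1 Proof of Corollary 1

Let $R$ be large. Choose $J$ and $\rho_0\in(\lambda^{-2},\lambda^{-1}]$ with $\rho_J=R+1$. Then $J=O(\log R)$. Since $V(t)=O(e^t)$, Theorem 1(a) reaches $R$ with a number of votes satisfying
$$\log n\le\sum_{j\le J}\rho_j+O(J)\le\frac\lambda{\lambda-1}R+O(\log R).$$

Conversely, suppose that $R$ is reached with $n$ votes. Put $t_0=R$ and $t_{i+1}=(t_i-3)/\lambda$, and keep the indices with $t_i\ge1$. There are $\log_\lambda R+O(1)$ of them, and $t_i=R\lambda^{-i}+O(1)$.

Points taken from the shells $t_i-1<|\alpha|\le t_i$, listed from the inside out, form a chain as in Theorem 1(b). Each shell has volume $\Omega(e^{t_i})$. Hence
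$$\log n\ge\sum_it_i-O(\log R)=\frac\lambda{\lambda-1}R-O(\log R).$$
Solving the two estimates for $R$ proves the claim. ∎

### D.2 Proof of Theorem 5

Put $\tau=\sqrt{\log n/m}$. All constants below depend only on $\lambda$ and $\beta$.

*Gaussian noise.* For $\mathcal N(0,\sigma^2I)$, the flip cost is $W(r)=\Phi(-r/\sigma)$ [4]. Feasibility requires $\mu(B_1)\ge1/2$, which forces $\sigma=O(m^{-1/2})$. Then $W(R)\ge\delta_n$ forces $R=O(\tau)$.

Conversely, take $\sigma=1/(4\sqrt m)$ and put $u=r/\sigma$. Gaussian concentration states that $\mathbb P(|\varepsilon|>\sigma\sqrt m+\sigma t)\le e^{-t^2/2}$ for $t\ge0$. Hence
$$G(1+\lambda r)\le e^{-(u+3)^2/2}\le\frac12\cdot\frac{e^{-(u+1)^2/2}}{\sqrt{2\pi}}\le\frac12\Phi(-u).$$
Since $n\Phi(-\sqrt{\log n})\to\infty$, Lemma 1(b) shows that this noise reaches $\tau/4$ for $n\ge n_0$.

*Lower bound.* In Theorem 1(a), take $\rho_0=1/\lambda$. For $J\ge1$, the required number of votes is at most $\exp(C_1mJ^2)$. When $\tau\ge4\sqrt{C_1}$, the choice $J=\lfloor\tau/\sqrt{C_1}\rfloor$ gives
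$$\log(1+R^*(n))\ge(J-1)\log\lambda\ge c\tau.$$
For smaller $\tau$, the Gaussian range $\tau/4$ gives a bound of the same form.

*Upper bound for large $\tau$.* Suppose that $R\ge8$ is reached. Put
$$Q=4\lambda,\qquad J=\lfloor\log_Q(R/8)\rfloor,\qquad t_i=8Q^i\quad(0\le i\le J).$$
Points from the shells $t_i/2<|\alpha|\le t_i$ form a chain, because $t_{i+1}/2=2\lambda t_i\ge\lambda t_i+2$. The $i$th shell has volume at least $Q^{im}$. Theorem 1(b) gives $Q^{mJ(J+1)/2}\le1/\delta_n$, so $J=O(\tau)$. Hence
$$\log(1+R)=O(1+\tau),$$
which also holds for $R<8$. This suffices when $\tau$ is bounded below.

*Upper bound for small $\tau$.* Suppose that $\mu$ reaches $R>0$. Let $\vartheta$ be uniform on the unit sphere, and put
$$E=\{z\in B_{1+R}:\langle z,\vartheta\rangle\ge R/2\},\qquad d=\mu\{z\in B_1:\langle z,\vartheta\rangle<-R/2\}.$$
Since $\mu(B_1)\ge1/2$, the attack $R\vartheta$ moves mass at least $1/2-d$ into $E$. It therefore succeeds against the profile equal to $1$ on $E$ and to $\min\{1,2d\}$ elsewhere. Thus $W(R)\le\mu(E)+2d$.

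For a unit vector $v$ and $0\le t<1$, the spherical cap bound [1, Lemma 2.2] states that $\mathbb P(\langle v,\vartheta\rangle\ge t)\le e^{-mt^2/2}$. Averaging over $\vartheta$ with $t=R/(2(1+R))$ gives
$$\delta_n\le W(R)\le3\exp\Big(-\frac{mR^2}{8(1+R)^2}\Big).$$
Hence $R/(1+R)\le C_2\tau$. If $\tau\le1/(2C_2)$, then $\log(1+R)\le R\le2C_2\tau$. ∎

## E Proof of Theorem 6

*Lower bound.* Put $\lambda'=k\lambda-k+1$, and take the noise of Theorem 4 for slack $\lambda'$. For radius $r$, use the anchors $\alpha_i=(i-1)r/k$. Accept if TSS-R, run with failure probability $\beta/k$, accepts the radius $r/k$ at every anchor.

This rule is monotone. It is sound because the intervals $[\alpha_i,\alpha_i+r/k]$ cover $[0,r]$. If the input has tolerance $1+\lambda r$, then each anchor has tolerance
$$1+\lambda r-\frac{(k-1)r}k=1+\lambda'\,\frac rk.$$
Theorem 4 and a union bound give the lower bound.

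*Upper bound.* Suppose that $\mu$ reaches $R$ with a $k$-anchor certifier. The profile $\mathbf 1_{(1,\infty)}$ at $r=0$ shows that $\mu[0,1]>1/2$. Put
$$\delta=\frac{1-2\beta}{2kn},\qquad\hat G=\max\{G,\delta\}.$$
Fix $r\le R$, put $T=1+\lambda r$, and let
$$U=\{u\ge-1:\ \mu[u,u+1]>\hat G(T)\}.$$

We claim that the sets $\alpha_i+U$ cover $[0,r]$. Suppose that some $\alpha\in[0,r]$ is not covered, and compare two profiles.

- Under $\mathbf 1_{[\alpha,\alpha+1]}$, each vote is wrong with probability at most $\hat G(T)$. The attack $\alpha$ succeeds against this profile.
- Under $\mathbf 1_{(T,\infty)}$, each vote is wrong with probability at least $G(T)$. This profile has tolerance $T$.

Since $\hat G(T)-G(T)\le\delta$, the votes can be coupled so that, except with probability $kn\delta$, every vote that is wrong under the first profile is also wrong under the second. By monotonicity, $r$ is accepted under the first profile with probability at least $1-\beta-kn\delta=1/2>\beta$. This contradicts soundness and proves the claim.

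It follows that $U$ has measure at least $r/k$. Fix $Q>k\lambda$ and put $\eta=1/k-\lambda/Q>0$. The part of $U$ above $t=1+\lambda r/Q$ has measure at least $\eta r-2$. By Fubini's theorem, $\int_t^\infty\mu[u,u+1]\,du\le G(t)$. Therefore
$$G(1+\lambda r/Q)\ge\frac{\eta r}2\,\hat G(1+\lambda r)\qquad(4/\eta\le r\le R).$$
Apply this at $r=R,\ R/Q,\ R/Q^2,\dots$ for as long as $r\ge4/\eta$. Chaining the inequalities gives
$$\log\frac1\delta\ge\sum_i\log\frac{\eta R}{2Q^i}=\frac{\log^2R}{2\log Q}-O(\log R).$$
Since $\log(1/\delta)=\log n+O(1)$, letting $Q\downarrow k\lambda$ completes the proof. ∎
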